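\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{InfTheorem}{Informal Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfe}{\boldsymbol{e}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\DMS}{\mathsf{DMS}_{q,K}(p)}
\newcommand{\Perr}{\mathsf{P_{err}}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\title{Reconstructing Reed--Solomon Codes from Multiple Reads:\\ Capacity over Every Field, and Non-Uniform Noise}
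\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequence reconstruction, a receiver has to recover a codeword from $K$ noisy reads of it. For Reed--Solomon (RS) codes and the $q$-ary symmetric channel with substitution probability $p$, Singhvi, Kiah and Yaakobi gave an efficient algorithm whose rate threshold is strictly below the large-alphabet capacity $1-p^K$. We show that, for fixed $K$ and any fixed rate below $1-p^K$, every sufficiently long RS code, over any finite field and on any evaluation set, can be reconstructed with a quasi-linear number of field operations and with the optimal error exponent. If an adversary also rewrites all reads in a fraction $\beta$ of the positions, the same algorithm attains the optimal threshold $1-p^K-2\beta$.

We then drop the assumption that errors are uniform. Consider any additive noise that is independent across positions, possibly correlated across reads, and such that zero is the most likely error of one read by a fixed margin. Given one independent sample of the noise, we reconstruct every sufficiently long RS code, in time polynomial in $q$, at any fixed gap below the average probability that some read is correct. No lower bound on the entropy of the errors or on the characteristic is required.
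\end{abstract}

\section{Introduction}
Levenshtein's \emph{sequence reconstruction problem}~\cite{L01} asks how a codeword can be recovered when several corrupted copies of it, called \emph{reads}, are available. The question arises in DNA storage, where every strand is sequenced many times and the outer code is often a Reed--Solomon code~\cite{Grass15,Org18}.

\begin{definition}[\cite{RS60}]
Given distinct $\alpha_1,\dots,\alpha_n$ in $\F=\F_q$ and $1\le k\le n$, the $[n,k]_q$ RS code consists of the vectors $(f(\alpha_1),\dots,f(\alpha_n))$ with $f\in\F[X]$ and $\deg f<k$. Its rate is $R=k/n$.
\end{definition}

We ask for the largest rate at which such a code can be reconstructed efficiently from $K\ge2$ randomly corrupted reads. The basic model is the channel $\DMS$. It replaces each symbol of each read, independently with probability $p$, by a uniformly chosen different symbol. Its capacity tends to $1-p^K$ as $q\to\infty$~\cite[Theorem~2]{SKY26}.

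\subsection{Prior work}
Let $a_0=p^K$, $a_1=K(1-p)p^{K-1}$ and $a_2=1-a_0-a_1$ be the probabilities that a position is read correctly never, once, and at least twice. The main theorem of Singhvi, Kiah and Yaakobi~\cite[Theorem~4]{SKY26} uses the Koetter--Vardy (KV) algorithm~\cite{KV03} to reach the rate
\[
R_{\rm SKY}=\frac{K(a_2+a_1/K)^2}{1+(K-1)a_2},\qquad\text{provided that }p\le K^{-1/(K-1)}.
\]
With multiplicities proportional to the posterior probabilities, the asymptotic decoding condition of~\cite{KV03} evaluates to the slightly larger $R_{\rm KV}=a_2+a_1^2/(K(a_0+a_1))$. Both fall short of the capacity $a_2+a_1$.

Brakensiek, Chen, Putterman, Zhang and Zheng~\cite{BCPZZ26} have since shown that RS codes over prime fields can be list decoded up to capacity, and Jeronimo~\cite{Jer26} extended this to list recovery. Over a prime field, Jeronimo's theorem and a union bound already give the threshold $1-p^K$ for $\DMS$, in time $q^{O_{K,\epsilon}(1)}$ at gap $\epsilon$. These decoders list the solutions of a differential equation, which requires large characteristic; see~\cite{HKS26}. In characteristic two, worst-case list recovery cannot serve this purpose: at rates above $1/2$, the input lists $\{0,1\}$ can admit superpolynomially many codewords~\cite{GR06} (see also~\cite{Zhu26}). For arbitrary RS codes in small characteristic, we know of no published threshold above $R_{\rm KV}$.

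\subsection{Our Contributions}
We reach capacity over every field, and we extend the threshold to noise that is far from symmetric.

\begin{InfTheorem}[Theorems~\ref{thm:sym} and~\ref{thm:add} and Corollary~\ref{cor:exp}]
Fix $K$ and a gap to the threshold. The following hold for every sufficiently long RS code.
\begin{enumerate}
\item Over $\DMS$, followed by an adversary who rewrites all reads in $\beta n$ positions, reconstruction is possible at rates below $1-p^K-2\beta$ with $n\log^{O(1)}n$ field operations. No code and no decoder has a better threshold or a better error exponent.
\item Let the noise be additive and independent across positions, and let zero be the most likely error of the first read by a fixed margin. Given one independent sample of the noise, reconstruction is possible in time polynomial in $q$, with exponentially small error probability, at rates below the average probability that some read is correct.
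\end{enumerate}
\end{InfTheorem}

In the second part the reads may be correlated, and the errors may concentrate on a few values or on a small subfield. Table~\ref{tab} compares the thresholds for $\DMS$. Our results are asymptotic: the constants are at least doubly exponential in the inverse gap, and we make no claim at practical lengths.

\begin{table}[h]
\centering
\caption{Rate thresholds for $\DMS$.}\label{tab}
\begin{tabular}{cc|ccc}
$K$&$p$&$R_{\rm SKY}$&$R_{\rm KV}$&this work (capacity)\\\hline
2&0.5&0.400&0.417&0.750\\
3&0.5&0.586&0.594&0.875\\
4&0.8&not covered&0.232&0.590
\end{tabular}
\end{table}

Neither algorithm solves a differential equation. Both work with the span of \emph{all} interpolation polynomials of low degree. For a suitable degree bound, this span is unaffected by changes in a small fraction of the positions. It therefore reflects the law of the noise and not the particular sample, and we extract the codeword from it.

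\subsection{Related Work}
Efficient reconstruction under adversarial substitutions is treated in~\cite{SCKY24,WYZ26}. Rudra and Uurtamo~\cite{RU10} showed that random errors rarely create a second nearby codeword. Linear-algebraic decoders for random errors in interleaved RS codes appear in~\cite{BKY03,CS03}, and mixtures of random and adversarial errors are studied in~\cite{BCDZ25} for interleaved, folded and multiplicity codes.

We borrow three further ideas. The subspaces $U_r$ below are steps of a Harder--Narasimhan filtration~\cite{HN75}, and deducing symmetry from their uniqueness is standard in that theory. The principle that a stable procedure cannot overfit comes from learning theory~\cite{BE02}. Lemma~\ref{lem:frob} is modeled on the fact that long BCH codes of linear distance have vanishing rate~\cite{LW67}.

\subsection{Interpolation \`a la Brakensiek, Chen, Putterman, Zhang and Zheng}
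We first fix some language for interpolation. Take $N$ monomials $Y^{\bfe}$, and write $|\bfe|$ for total degree. Let $V$ be their span over $\F(X)$ and $V^\circ$ their span over $\F[X]$. Given a \emph{shift} $k\ge0$, the \emph{size} $\|Q\|$ of $Q\in V^\circ$ is the maximum of $a+k|\bfe|$ over its monomials $X^aY^{\bfe}$. For $J\subseteq[n]$, put $G_J=\prod_{i\in J}(X-\alpha_i)$.

\begin{definition}
An \emph{interpolation system} of multiplicity $m$ consists of $\F[X]$-modules $\cL_i$ with $(X-\alpha_i)^mV^\circ\subseteq\cL_i\subseteq V^\circ$. We write $\cL=\bigcap_i\cL_i$. For an $\F(X)$-subspace $U\subseteq V$, the \emph{cost} of position $i$ is
\[
\kappa_i(U)=\dim_\F\,(U\cap V^\circ)/(U\cap\cL_i)\le mN .
\]
\end{definition}

The module $\cL\cap U$ has a \emph{reduced basis}, that is, a basis with $\|\sum_ja_jQ_j\|=\max_j(\deg a_j+\|Q_j\|)$ for all $a_j\in\F[X]$~\cite[Section~6.3]{Kai80}. The $j$th smallest size in such a basis is the least $D$ for which $\cL\cap U$ has $j$ independent elements of size at most $D$. Hence $\Delta(U):=\sum_j\|Q_j\|$ is the least total size of $\dim U$ independent elements of $\cL\cap U$. Define $\Delta^\circ(U)$ likewise, with $V^\circ$ in place of $\cL$.

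Let $\mu_1\le\dots\le\mu_N$ be the sizes in a reduced basis of $\cL$, and let $\mu_0=-\infty$. For $0\le r<N$, define the \emph{gap} $\gamma_r=\mu_{r+1}-\mu_r$ and the subspace
\[
U_r=\operatorname{span}_{\F(X)}\{Q\in\cL:\|Q\|\le\mu_r\}.
\]
The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:lat}
Every interpolation system has the following properties.
\begin{enumerate}
\item[(a)] $\Delta(U)=\Delta^\circ(U)+\sum_i\kappa_i(U)$.
\item[(b)] $\Delta(U+U')+\Delta(U\cap U')\le\Delta(U)+\Delta(U')$.
\item[(c)] If $\gamma_r>0$, then $\dim U_r=r$. Any other subspace $U$ of dimension $r$ has $\Delta(U)\ge\Delta(U_r)+\gamma_r$, and any subspace $U$ of dimension $r+h$ has $\Delta(U)\ge\Delta(U_r)+h\mu_{r+1}$.
\item[(d)] If $\gamma_r>2mb$, then changing at most $b$ of the modules $\cL_i$ does not change $U_r$.
\end{enumerate}
\end{lemma}

We now describe the \emph{hidden-derivative system}. It is due to~\cite{BCPZZ26}, with refinements in~\cite{Jer26,HKS26}; we use a variant that is closed under affine substitutions. The variables are $Y_0,\dots,Y_{d-1}$, and the monomials are those of \emph{weight} $\wt(\bfe)=\sum_j(j+1)e_j\le W$. Define Hasse derivatives by $f(X+Z)=\sum_jf^{[j]}(X)Z^j$, and put $Q[f]=Q(f^{[0]},\dots,f^{[d-1]})$. For $a,b\in\F[X]$, let $Q(b+aY)$ be the result of substituting
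\[
Y_j\longmapsto b^{[j]}+\sum_{i\le j}a^{[i]}Y_{j-i}.
\]
These substitutions preserve $V$ and $V^\circ$, compose as the notation suggests, and are invertible on $V$ if $a\neq0$. They satisfy $Q(b+aY)[f]=Q[b+af]$. Also, $\|Q(b+Y)\|=\|Q\|$ if $\deg b\le k$, and $\|Q(aY)\|\le\|Q\|+W$ if $\deg a\le1$.

We say that $Q\in V^\circ$ \emph{passes through} $(\alpha,y)$ if $(X-\alpha)^m$ divides $Q(y+(X-\alpha)Y)$. Given lists $S=(S_1,\dots,S_n)$ with $S_i\subseteq\F$, let $\cL_i$ consist of the $Q$ that pass through $(\alpha_i,y)$ for all $y\in S_i$. We write $\cL(S)$, $U_r(S)$, $\Delta_S$ and $\kappa_i(U,S_i)$ to show the dependence on the lists, and $\agr(f,S)=|\{i:f(\alpha_i)\in S_i\}|$.

\begin{lemma}\label{lem:hd}
For $K\ge2$ and $0<\epsilon<1$ there are $d,W,m$, with $K,m\le W<N\le\exp((2K)^{O(1/\epsilon)})$, such that the following hold for every shift $k\le n$ and all lists of size at most $K+1$.
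\begin{enumerate}
\item[(a)] If $Q$ passes through $(\alpha,b(\alpha)+a(\alpha)y)$, then $Q(b+aY)$ passes through $(\alpha,y)$.
\item[(b)] If $Q\in\cL(S)$, $\deg f\le k$ and $\|Q\|<m\cdot\agr(f,S)$, then $Q[f]=0$.
\item[(c)] If $\agr(0,S)\ge k+\epsilon n$, then some $r\ge1$ satisfies $\mu_r<m(k+\epsilon n)$ and $\gamma_r\ge n/N$. We call such an $r$ \emph{admissible}.
\end{enumerate}
\end{lemma}

\section{Sequence Reconstruction over Additive $K$-Draw Channels}
We arrange the reads as the rows of a $K\times n$ array $\bfy$. In an \emph{additive $K$-draw channel}, column $i$ is $\bfy_i=(c_i+z_{i,1},\dots,c_i+z_{i,K})$, and we write $\bfy=\bfc+\bfz$. The noise columns $\bfz_1,\dots,\bfz_n\in\F^K$ are independent, and their laws do not depend on $\bfc$. They need not be identically distributed, and the entries of one column may be dependent. When a column is used as a list, we mean the set of its entries. Thus $\agr(0,\bfz)$ counts the positions at which some read is correct.

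A \emph{$t$-adversary} sees the codeword and the reads, and then replaces at most $t$ columns arbitrarily. Let
\[
\mathsf B(x)=P\bigl(\mathrm{Bin}(n,1-p^K)<x\bigr).
\]
Our benchmark is the following converse. It is a standard Singleton-type argument, given in the appendix.

\begin{theorem}\label{thm:conv}
Let $p\le1-1/q$. For every code of length $n$ with $q^k$ codewords, there is a $t$-adversary against which every decoder for $\DMS$ has average error probability at least $\frac14\mathsf B(k+2t)$.
\end{theorem}

Section~\ref{sec:sym} uses only the following property of the symmetric channel.

\begin{definition}
A random vector $z\in\F^K$ is \emph{$\rho$-diffuse} if, for every $D\geq1$ and every common zero set $\mathcal V\subseteq\F^K$ of polynomials of degree at most $D$,
\[
P\bigl(z\in\mathcal V\text{ and }\lambda z\notin\mathcal V\text{ for some }\lambda\in\F^*\bigr)\le\rho D .
\]
\end{definition}

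If $\lambda z$ has the same law as $z$ for all $\lambda\in\F^*$, then $z$ is $\frac1{q-1}$-diffuse. Indeed, given its orbit under $\F^*$, the vector $z$ is uniform on that orbit, and an orbit that is not contained in $\mathcal V$ meets it in at most $D$ points. This covers $\DMS$, as well as symmetric channels in which several reads share the same wrong symbol.

\section{RS Codes over the $\DMS$ Channel}\label{sec:sym}
Algorithm~\ref{alg:sym} eliminates the derivatives by linear algebra. It needs to know neither $p$ nor $t$. Throughout this section the parameters are those of Lemma~\ref{lem:hd}, the shift is $k$, and $\Gamma=36N^{18}$.

\begin{algorithm}[h]
\caption{Reconstruction under diffuse noise}\label{alg:sym}
\DontPrintSemicolon
\KwIn{The reads $\bfy$ and a gap $\epsilon$}
Compute a reduced basis $Q_1,\dots,Q_N$ of $\cL(\bfy)$, sorted by size\;
\For{$r=1,\dots,N$}{
Let $P$ be the monic gcd of $\operatorname{span}_{\F(X)}(Q_1,\dots,Q_r)\cap\F(X)[Y_0]$, if this space is nonzero\;
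If $P\in\F[X,Y_0]$ and at least $k$ columns $i$ contain a symbol $y$ with $P(\alpha_i,y)=0$, interpolate a candidate codeword through one such symbol in each of $k$ columns\;}
Return a candidate with the largest agreement with $\bfy$, or FAILURE if there is none\;
\end{algorithm}

The analysis rests on the next lemma. The span of the small interpolation polynomials inherits the scaling symmetry of the noise, and this forces it to contain a power of $Y_0$.

\begin{lemma}\label{lem:power}
Let $n>\Gamma$ and $k+\epsilon n\le n$. Let the columns of $\bfz$ be independent and $\rho$-diffuse, with $\rho\le1/\Gamma$, and put $S_i=\{0\}\cup\bfz_i$. With probability at least $1-\rho^{n/\Gamma}$, the $\F(X)$-span of $\{Q\in\cL(S):\|Q\|<m(k+\epsilon n)\}$ contains a power of $Y_0$.
\end{lemma}

\begin{proof}
\emph{Few positions are special.} Call position $i$ \emph{special} for a subspace $U$ if $\kappa_i(U,\lambda S_i)>\kappa_i(U,S_i)$ for some $\lambda\in\F^*$. For fixed $U$, the cost $\kappa_i(U,S_i)$ is the rank of the $\F$-linear map
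\begin{equation}\label{eq:rank}
Q\longmapsto\bigl(Q(y+(X-\alpha_i)Y)\bmod(X-\alpha_i)^m\bigr)_{y\in S_i}
\end{equation}
on $(U\cap V^\circ)/(X-\alpha_i)^m(U\cap V^\circ)$. The entries of its matrix are polynomials of degree at most $W$ in $\bfz_i$. For each $0\le j<mN$, the condition that the rank is at most $j$ is given by minors of degree at most $mNW\le N^3$. So $i$ is special for $U$ with probability at most $N^5\rho$.

Put $b=\lceil n/(2N^3)\rceil$, so that $b<n/N^3$. For $J\subseteq[n]$ of size $b$, let $U_{r,J}$ be the space $U_r$ obtained after replacing the columns in $J$ by zero. It is independent of those columns. The probability that, for some $r$ and $J$, all positions of $J$ are special for $U_{r,J}$ is thus at most
\[
N\binom nb(N^5\rho)^b\le(6N^9\rho)^b\le\rho^{b/2}\le\rho^{n/\Gamma}.
\]
Assume that this does not happen. Take an admissible $r$, which exists by Lemma~\ref{lem:hd}(c), and let $U=U_r(S)$. As $2mb<n/N$, Lemma~\ref{lem:lat}(d) gives $U_{r,J}=U$ for all $J$. Hence fewer than $b$ positions are special for $U$.

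\emph{The space $U$ is invariant.} Let $a\in\F[X]$ be nonzero, of degree at most one. Put $U'=\{Q(aY):Q\in U\}$ and $S'_i=a(\alpha_i)S_i$. By Lemma~\ref{lem:hd}(a), $Q\mapsto Q(aY)$ sends $\cL(S')\cap U$ into $\cL(S)\cap U'$. If $i$ is not special, then $\kappa_i(U,S'_i)\le\kappa_i(U,S_i)$; this also holds when $a(\alpha_i)=0$, because $0\in S_i$. By Lemma~\ref{lem:lat}(a),
\[
\Delta_S(U')\le\Delta_{S'}(U)+NW\le\Delta_S(U)+mN(b-1)+NW<\Delta_S(U)+n/N .
\]
Lemma~\ref{lem:lat}(c) now gives $U'=U$.

\emph{An invariant space contains a power of $Y_0$.} Taking constant $a$, and using $q-1>W$, we see that $U$ contains the homogeneous components of its elements. Choose a nonzero homogeneous $Q\in U$ whose largest monomial weight is as small as possible, and let $j$ be its degree. For $x\in\F$ and $\vartheta=1/(X-x)$, the polynomial
\[
\vartheta^jQ((X-x)Y)-Q=Q(Y_0,Y_1+\vartheta Y_0,\dots,Y_{d-1}+\vartheta Y_{d-2})-Q
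\]
lies in $U$, is homogeneous, and has smaller weight. So it is zero. The right side has degree at most $W<q$ in $\vartheta$, and therefore it vanishes for every $\vartheta$ in the algebraic closure of $\F(X)$.

Identify a point $(y_0,\dots,y_{d-1})$ over that closure with $\sum_iy_iZ^i\bmod Z^d$. We have shown that $Q$ is unchanged when the point is multiplied by $1+\vartheta Z$. Every point with $y_0\ne0$ is $y_0$ times a product of such factors. Hence $Q=Q(Y_0,0,\dots,0)$, which is a nonzero multiple of $Y_0^j$.
\end{proof}

\begin{theorem}\label{thm:sym}
Let $K\ge2$, $0<\epsilon<1$, and $n>\Gamma$, where $\Gamma\le\exp((2K)^{O(1/\epsilon)})$ is as above. Consider any $[n,k]_q$ RS code, and let the noise columns be independent and $\rho$-diffuse with $\rho\le1/\Gamma$. With probability at least $1-\rho^{n/\Gamma}$, the following holds for all codewords $\bfc$ and all $t\ge0$ at once. If
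\[
\agr(0,\bfz)\ge k+2t+\epsilon n
\]
and $\bfy$ differs from $\bfc+\bfz$ in at most $t$ columns, then Algorithm~\ref{alg:sym} returns $\bfc$. The algorithm is deterministic and uses $\Gamma^{O(1)}n\log^{O(1)}n$ field operations.
\end{theorem}

\begin{proof}
We may assume that $k+\epsilon n\le n$ and that the conclusion of Lemma~\ref{lem:power} holds. Let $f$ be the message polynomial and $J$ the set of altered columns. Let $\widetilde U$ be the span of the elements of $\cL(\bfy)$ of size below $m(k+t+\epsilon n)$.

If $Q\in\cL(S)$, then $G_J^m\,Q(-f+Y)\in\cL(\bfy)$ by Lemma~\ref{lem:hd}(a), and its size is at most $\|Q\|+mt$. Hence $\widetilde U$ contains some $(Y_0-f)^j$, and it is one of the spans examined by the algorithm. Since $\agr(f,\bfy)\ge k+t+\epsilon n$, Lemma~\ref{lem:hd}(b) shows that all of $\widetilde U$ vanishes at $f$. So the corresponding gcd $P$ is a positive power of $Y_0-f$, and $\bfc$ is a candidate. By Lemma~\ref{lem:hd}(b) again, any message with at least the same agreement is a root of $(Y_0-f)^j$, and so equals $f$.

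For the running time we use the result of~\cite{JNSV16}: if a submodule of $\F[X]^N$ is defined by linear congruences modulo powers of linear polynomials, of total degree $\sigma$, then a reduced basis for any shift can be computed deterministically in $N^{O(1)}\sigma\log^{O(1)}\sigma$ operations. Here $\sigma\le KNmn$, and the basis has entries of degree at most $mn+kW$. The intersection in line~3 is a kernel computation. The gcd of polynomials $P_1,P_2,\dots$ of degree at most $W$ in $Y_0$ is the monic element of least degree in the span of the $Y_0^iP_j$ with $i\le W$. Both steps are thus eliminations on matrices of order $N^{O(1)}$, with entries of degree $N^{O(1)}n$. Fraction-free elimination, with fast multiplication, evaluation and interpolation, gives the stated bound.
\end{proof}

For the symmetric channel, this matches Theorem~\ref{thm:conv}. Write $D(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$.

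\begin{corollary}\label{cor:exp}
For $n>\Gamma$, every $[n,k]_q$ RS code, every codeword and every $t$-adversary, the error probability of Algorithm~\ref{alg:sym} over $\DMS$ satisfies
\[
\Perr\le\mathsf B(k+2t+\epsilon n)+(q-1)^{-n/\Gamma}.
\]
Let $K$ and $p\in(0,1)$ be fixed, and let $k/n\to R>0$ and $t/n\to\beta$ with $R<1-p^K-2\beta$. For a suitable $\epsilon=\epsilon(n)$, the algorithm uses $n\log^{O(1)}n$ field operations and
\[
\Perr\le\exp\bigl(-n\,D(R+2\beta\,\|\,1-p^K)+o(n)\bigr).
\]
Neither the threshold nor the exponent can be improved by any code over the same alphabet.
\end{corollary}

\begin{proof}
The first bound is Theorem~\ref{thm:sym} with $\rho=1/(q-1)$, since $\agr(0,\bfz)$ is binomial with parameter $1-p^K$. Let $\epsilon\to0$ so slowly that $\Gamma\le\sqrt{\ln n}$. As $q\ge n$, the second term is $e^{-\omega(n)}$. The usual estimate for binomial tails gives $\mathsf B(k+2t+o(n))=\exp(-nD(R+2\beta\|1-p^K)+o(n))$. Optimality follows from Theorem~\ref{thm:conv}, together with the fact that $\mathsf B(k+2t)\to1$ above the threshold.
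\end{proof}

\section{RS Codes over General Additive Channels}\label{sec:add}
If some nonzero error has constant probability, the scaling symmetry is lost, and the reads may agree with many codewords in more than $k+\epsilon n$ positions. We now assume only that
\begin{align}
&\textstyle\sum_{i=1}^nP(0\in\bfz_i)\ge k+\epsilon n,\label{eq:rate}\\
&P(z_{i,1}=0)\ge P(z_{i,1}=x)+\epsilon\qquad\text{for all $i$ and all }x\ne0.\label{eq:margin}
\end{align}
The decoder is given a \emph{pilot} $\bfz'$, an independent copy of $\bfz$. A decoder that can sample the noise draws the pilot itself. In this section $K$ and $\epsilon$ are fixed, $n$ is large, and implied constants depend only on $K$ and $\epsilon$. We write \emph{w.h.p.} for probability $1-e^{-\Omega(n)}$, and $\pi$ for the characteristic of $\F$.

Algorithm~\ref{alg:add} has three stages. The first finds more than $k$ positions at which $c_i$ is confined to a set of bounded size. The second places all codewords that obey these constraints in a structured code of very low rate. The third decodes that code. The algorithm returns FAILURE if a step cannot be carried out.

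\begin{algorithm}[h]
\caption{Reconstruction under general additive noise}\label{alg:add}
\DontPrintSemicolon
\KwIn{The reads $\bfy$, a pilot $\bfz'$ and a gap $\epsilon$}
Use Lemma~\ref{lem:hd} with parameters $(K,\epsilon/4)$ and shift $k'=k+\lceil\epsilon n/2\rceil$. Find the least admissible $r$ for $\bfz'$, and put $U=U_r(\bfz')$, $\widetilde U=U_r(\bfy)$ and $\ell=N^3$\;
Let $T_i^0$ be the set of $x\in\F$ that do not maximize $\kappa_i(U,\bfz'_i+x)$. Define $T_i$ in the same way with $\widetilde U$ in place of $U$. Put $I=\{i:0\in T^0_i\}$\;
If $\pi>\ell$, return the codeword with $c_i=\bigl(\sum_{x\in T_i}x-\sum_{x\in T^0_i}x\bigr)/|T_i|$ for $i\in I$\;
Apply Lemma~\ref{lem:frob} to $(T_i)_{i\in I}$, with the $\delta$ of Lemma~\ref{lem:low}\;
Apply Lemma~\ref{lem:low} to the first read, and decode each resulting word up to half the distance of the RS code restricted to $I$\;
Among the codewords found, return one that is closest to the first read\;
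\end{algorithm}

We begin by showing that a subspace protected by a large gap is essentially not random.

\begin{lemma}\label{lem:stable}
Consider an interpolation system on at most $n$ positions whose modules $\cL_i$ are random and independent, and let $U_r'$ come from an independent copy of it. For every $r$ and $\theta>0$,
\[
P(\gamma_r\ge\theta n\text{ and }U_r\ne U'_r)\le4\exp\bigl(-\theta^2n/(4m^2)\bigr).
\]
The same bound holds with $U'_r$ replaced by a suitable fixed subspace $U_r^*$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be nonempty events at Hamming distance at least $b$ in a product of at most $n$ probability spaces. Let $\mu$ be the mean distance to $A$. McDiarmid's inequality~\cite{McD89} gives $P(A)\le e^{-2\mu^2/n}$ and $P(B)\le e^{-2\max(b-\mu,0)^2/n}$, so $P(A)P(B)\le e^{-b^2/n}$.

Color each possible value of $U_r$ red or blue. By Lemma~\ref{lem:lat}(d), the events $A=\{\gamma_r\ge\theta n,\ U_r\text{ is red}\}$ and $B=\{U_r\text{ is blue}\}$ are at distance at least $\theta n/(2m)$. Over a uniformly random coloring, the mean of $P(A)P(B)$ is one quarter of the probability in the statement. This proves the bound. The last claim follows by averaging over $U'_r$.
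\end{proof}

\begin{lemma}\label{lem:local}
W.h.p., the sets in line~2 satisfy $|I|\ge k+\epsilon n/3$, and $T_i=T_i^0+c_i$ and $|T_i|\le\ell$ for all $i$. In particular, $c_i\in T_i$ for every $i\in I$.
\end{lemma}

\begin{proof}
By~\eqref{eq:rate} and Hoeffding's inequality, w.h.p.\ $\agr(0,\bfz')\ge k'+\epsilon n/4$. Then, by Lemma~\ref{lem:hd}, an admissible $r$ exists and $Q[0]=0$ for all $Q\in U$. By Lemma~\ref{lem:stable} and a union bound over $r$, w.h.p.\ $U_r(\bfz)=U$.

Let $f$ be the message. The map $Q\mapsto Q(-f+Y)$ preserves sizes. By Lemma~\ref{lem:hd}(a), it carries the module of any list $S_i$ onto the module of $S_i+c_i$. So it carries $U$ onto $\widetilde U$, and $\kappa_i(\widetilde U,S_i+c_i)=\kappa_i(U,S_i)$. This gives $T_i=T^0_i+c_i$. As in~\eqref{eq:rank}, $\kappa_i(U,\bfz'_i+x)$ is the rank of a matrix with entries of degree at most $W$ in $x$. The elements of $T_i^0$ are roots of a nonzero minor, so there are at most $mNW\le\ell$ of them.

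It remains to prove that $|I|>k'-d$. Suppose not. Let $g=G_Ih$ with $\deg h<d$, so that $\deg g<k'$, and let $U'=\{Q(g+Y):Q\in U\}$. For $i\in I$ we have $g(\alpha_i)=0$. For $i\notin I$, the value $x=0$ maximizes $\kappa_i(U,\bfz'_i+x)$. Hence
\[
\Delta_{\bfz'}(U')=\Delta^\circ(U)+\sum_i\kappa_i(U,\bfz'_i+g(\alpha_i))\le\Delta_{\bfz'}(U),
\]
and $U'=U$ by Lemma~\ref{lem:lat}(c). Choose a nonzero $Q\in U$ of least total degree in $Y$. Then $Q(g+Y)-Q\in U$ has smaller degree and so is zero. Thus $Q[G_Ih]=Q[0]=0$ whenever $\deg h<d$.

The derivative vectors of $G_I,XG_I,\dots,X^{d-1}G_I$ form a basis of $\F(X)^d$, because their matrix is a product of two invertible triangular matrices. In the coordinates of this basis, $Q$ vanishes on $\F^d$. Its degree is at most $W<q$, so $Q=0$, a contradiction.
\end{proof}

If $\pi>\ell$, line~3 therefore returns $\bfc$ w.h.p. In small characteristic, $T_i^0$ may be a union of cosets of an additive subgroup, and superpolynomially many codewords may remain. We describe them using the Frobenius map.

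\begin{lemma}\label{lem:frob}
Fix $\ell$, $\epsilon$ and $\delta>0$. Let $\pi\le\ell$ and $|I|\ge k+\epsilon n/3$, and let $|T_i|\le\ell$ for $i\in I$. For large $n$, one can compute in polynomial time integers $u=O_{\ell,\epsilon,\delta}(1)$ and $k_0$ with $uk_0\le\delta n$, distinct points $\beta_i\in\F$, and linear forms $\lambda_i$ on $\F^u$, with the following property. For every codeword $\bfc$ with $c_i\in T_i$ for all $i\in I$, there are $g_1,\dots,g_u\in\F[X]$ of degree below $k_0$ such that
\begin{equation}\label{eq:form}
c_i=\lambda_i\bigl(g_1(\beta_i),\dots,g_u(\beta_i)\bigr)\qquad(i\in I).
\end{equation}
\end{lemma}

\begin{proof}
Let $b_{i,1},\dots,b_{i,\ell_i}$ be a basis of the $\F_\pi$-span of $T_i$. For $x\in\bigoplus_{i\in I}\F^{\ell_i}$ and $j\ge0$, put
\[
\varphi_j(x)=\Bigl(\sum_ax_{i,a}\,b_{i,a}^{\pi^j}\Bigr)_{i\in I}.
\]
Let $\cC_j$ be the $\F$-space of those $x$ for which $\varphi_j(x)=(f_j(\alpha_i^{\pi^j}))_{i\in I}$ for some $f_j$ of degree below $k$. Let $\cD_v=\bigcap_{j<v}\cC_j$. Raising all coordinates to the power $\pi$ maps $\cC_j$ onto $\cC_{j+1}$ and preserves the dimension of subspaces. The coordinate vector of $\bfc$ lies in $\cC_0$ and has entries in $\F_\pi$, so it lies in every $\cD_v$.

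Let $A$ be the operator that multiplies block $i$ by $\alpha_i$. We use two facts about positive integers $s$ and $h$.
\begin{enumerate}
\item[(F1)] If $\pi^j\mid s$, the vectors $x\in\cC_j$ with $A^sx,\dots,A^{hs}x\in\cC_j$ form a subspace of codimension at most $hs/\pi^j$ in $\cC_j$. Indeed, $A^s$ multiplies $f_j$ by $X^{s/\pi^j}$, so it suffices that $\deg f_j<k-hs/\pi^j$.
\item[(F2)] Let $\pi^\ell\mid s$, $s\le|I|-k$ and $hs\ge\pi^\ell k$. If $x,A^sx,\dots,A^{hs}x\in\cD_\ell$, then $x=0$. Indeed, for $j<\ell$ the polynomial $X^{s/\pi^j}f_j$ has degree below $|I|$ and agrees at $|I|$ points with a polynomial of degree below $k$. So its own degree is below $k$. Repeating this $h$ times forces $f_j=0$. Thus $\varphi_j(x)=0$ for all $j<\ell$, and $x=0$ because the Moore matrices $(b_{i,a}^{\pi^j})_{0\le j<\ell_i,\,1\le a\le\ell_i}$ are invertible.
\end{enumerate}

\emph{Some $\cD_v$ is small.} Put $h=\lceil4\pi^\ell/\epsilon\rceil$, and let $w\ge\ell$ be least with $2h/\pi^w\le\delta/8$. The dimensions of the $\cD_v$ are nonincreasing and at most $\ell n$. So there is a positive multiple $v$ of $w$, bounded in terms of $\ell,\epsilon,\delta$, with
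\[
\dim\cD_v-\dim\cD_{v+w}\le\frac{\delta n}{8(h+1)}.
\]
Choose a multiple $s$ of $\pi^{v+w}$ in $[\epsilon n/4,\epsilon n/3]$. The space $\cD'=\bigcap_{w\le j<v+w}\cC_j$ contains $\cD_{v+w}$ and has the same dimension as $\cD_v$. By (F1), the vectors $x$ with $x,A^sx,\dots,A^{hs}x\in\cD'$ form a subspace of codimension at most $\sum_{j\ge w}hs/\pi^j\le\delta n/8$ in $\cD'$. By (F2), the map $x\mapsto(x,A^sx,\dots,A^{hs}x)$ embeds this subspace in $(\cD'/\cD_{v+w})^{h+1}$. Hence $\dim\cD_v\le\delta n/4$.

\emph{It is spanned by few chains.} Put $B=A^{\pi^v}$, $\beta_i=\alpha_i^{\pi^v}$, and $\cE_j=\{x:x,Bx,\dots,B^jx\in\cD_v\}$. By (F1), $\dim\cE_0/\cE_1\le2\pi^v$. By (F2), $\cE_j=0$ for $j\ge hs$. The operator $B$ induces injections $\cE_j/\cE_{j+1}\to\cE_{j-1}/\cE_j$. Choose bases of these quotients in decreasing order of $j$, each extending the image of the previous one. This gives a basis of $\cD_v$ made of at most $2\pi^v$ chains $x,Bx,B^2x,\dots$.

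Cut the chains into pieces of length at most $k_0=\lceil\delta n/(8\pi^v)\rceil$. At most $u=4\pi^v$ pieces are needed, and $uk_0\le\delta n$ for large $n$. Let $x^{(1)},\dots,x^{(u)}$ be their first vectors, padded with zero vectors. Every element of $\cD_v$ has the form $\sum_jg_j(B)x^{(j)}$ with $\deg g_j<k_0$. Applying $\varphi_0$ gives~\eqref{eq:form}, with $\lambda_i(Y)=\sum_j\varphi_0(x^{(j)})_iY_j$. All steps are linear algebra in dimension $O(n)$.
\end{proof}

The third stage turns a subspace $U_r$ into weights $\phi_i$ on the symbols at each position. These weights fit the read almost as well as $\bfc$ does. Since they are essentially not random, they must concentrate on $\bfc$.

\begin{lemma}\label{lem:low}
There is $\delta=\delta(\epsilon)>0$ with the following property. Fix $I$, $\beta_i$, $\lambda_i$, $u=O(1)$ and $k_0$ with $uk_0\le\delta n$, and let $(c_i)_{i\in I}$ have the form~\eqref{eq:form}. Let $y_i=c_i+z_{i,1}$, where the noise satisfies~\eqref{eq:margin}. From $(y_i)_{i\in I}$ one can compute, in time polynomial in $q$, a list of words such that w.h.p.
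\begin{enumerate}
\item[(a)] the list lies in a set of $O(1)$ words that does not depend on the noise sample, and
\item[(b)] some word of the list differs from $\bfc$ in at most $\epsilon n/6$ positions of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=\epsilon^2/48$. Choose an integer $C\ge1$ with $(1-\theta)^{-C}>e(C+1)$, and let $\delta=\theta/C$. Let $V_L$ be the space of polynomials of degree at most $L$ in $Y_1,\dots,Y_u$ over $\F(X)$, and let $\bar V_L$ be the same space over $\F$. We use a new interpolation system on the points $\beta_i$, with $V=V_{Cu}$, shift $0$ and multiplicity $1$:
\[
\cL_i=\{Q\in V^\circ:\ Q|_{X=\beta_i}\text{ is a multiple of }\lambda_i(Y)-y_i\}.
\]
Its dimension is $M=\binom{Cu+u}{u}\le(e(C+1))^u<(1-\theta)^{-Cu}$.

We will twice use the following fact. If a polynomial matrix has rank $\varrho$, and its rank drops by $j$ at a point, then every minor of order $\varrho$ vanishes there to order at least $j$.

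\emph{The list.} Let $U\subseteq V$ be a subspace with $1\notin U$, and let $1\le L\le Cu$. Put $U^L=U\cap V_L$ and $h_L=\dim V_L/U^L\ge1$. Let $\bar U_i$ be the image of $U^L\cap V^\circ$ under $X\mapsto\beta_i$. The kernel of this map is $(X-\beta_i)(U^L\cap V^\circ)$, so $\dim\bar V_L/\bar U_i=h_L$. Let $\varrho_i(y)$ be the rank of
\[
\bar V_{L-1}\to\bar V_L/\bar U_i,\qquad P\mapsto(\lambda_i-y)P,
\]
and let $\varrho_i^*$ be its rank when $y$ is an indeterminate. Define
\[
\phi_i(y)=(\varrho_i^*-\varrho_i(y))/h_L\ge0 .
\]
A nonzero minor of order $\varrho_i^*$ has degree at most $h_L$ in $y$, so $\sum_y\phi_i(y)\le1$. The word of $(U,L)$ has, at position $i$, the first maximizer of $\phi_i$ in a fixed order of $\F$. We output the words of all pairs $(U_r,L)$ with $\gamma_r\ge\theta n/M$ and $1\notin U_r$. By Lemma~\ref{lem:stable}, w.h.p.\ each of these $U_r$ equals a fixed subspace $U_r^*$. This proves (a).

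\emph{Some pair fits the read.} Let $a=|\{i\in I:y_i=c_i\}|$. If $Q\in\cL$ has size below $a-\theta n$, then $Q(g_1,\dots,g_u)$ has $a$ roots and degree below $a-\theta n+Cuk_0\le a$. So it is zero, and such $Q$ do not span $1$. In particular, $\mu_M\ge a-\theta n$. The $M$ intervals $(\mu_r,\mu_{r+1}]$ therefore cover $[a-2\theta n,a-\theta n]$, and some $r$ satisfies
\[
\mu_r<a-\theta n,\qquad\mu_{r+1}>a-2\theta n,\qquad\gamma_r\ge\theta n/M .
\]
Let $U=U_r$, so that $1\notin U$. Since $h_0=1$ and $h_{Cu}\le M$, there is $L\ge1$ with $h_{L-1}\ge(1-\theta)h_L$. Write $h=h_L$. Parts (c), (b) and (a) of Lemma~\ref{lem:lat}, in this order, give
\begin{equation}\label{eq:fit}
h\mu_{r+1}\le\Delta(V_L+U)-\Delta(U)\le\Delta(V_L)-\Delta(U^L)\le\sum_{i\in I}\bigl(h-\varrho_i(y_i)\bigr)-\Delta^\circ(U^L).
\end{equation}
For the last step, note that $\Delta^\circ(V_L)=0$, and that $\kappa_i(V_L)-\kappa_i(U^L)$ is the dimension of $\bar V_L$ modulo $\bar U_i$ and the multiples of $\lambda_i-y_i$.

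Take a reduced basis of $U^L\cap V^\circ$, and form the matrix of its coefficients on the monomials of degree exactly $L$. Over $\F(X)$, the row space has codimension $h_L-h_{L-1}\le\theta h$. At $X=\beta_i$, it has codimension $\dim\bar V_L/(\bar V_{L-1}+\bar U_i)$. This is at least $h-\varrho_i^*$, because $\varrho^*_i$ is at least the rank of the coefficient of $y$ in the map that defines it. Every minor of the matrix has degree at most $\Delta^\circ(U^L)$. Hence
\[
\sum_{i\in I}(h-\varrho_i^*)\le\theta hn+\Delta^\circ(U^L).
\]
Substituting in~\eqref{eq:fit} and dividing by $h$, we obtain
\begin{equation}\label{eq:score}
\sum_{i\in I}\bigl(\phi_i(y_i)-\mathbb I\{y_i=c_i\}\bigr)\ge-3\theta n .
\end{equation}

\emph{A pair that fits is correct.} For each fixed pair $(U^*_r,L)$ with $1\notin U_r^*$, the terms in~\eqref{eq:score} are independent and lie in $[-1,1]$. By~\eqref{eq:margin}, the $i$th term has mean at most $-\epsilon(1-\phi_i(c_i))$. By Hoeffding's inequality, w.h.p.\ none of these $O(1)$ sums exceeds its mean by $\theta n$. The pair found above then satisfies $\sum_i(1-\phi_i(c_i))\le4\theta n/\epsilon$. Its word can be wrong only where $\phi_i(c_i)\le1/2$, and there are at most $8\theta n/\epsilon=\epsilon n/6$ such positions.
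\end{proof}

The three stages together give our second main result.

\begin{theorem}\label{thm:add}
For every $K\ge2$ and $0<\epsilon<1$ there are $n_0$ and $\eta>0$ with the following property. Consider any $[n,k]_q$ RS code with $n\ge n_0$, and any additive $K$-draw channel that satisfies~\eqref{eq:rate} and~\eqref{eq:margin}. For every transmitted codeword, Algorithm~\ref{alg:add} returns that codeword with probability at least $1-e^{-\eta n}$ over the reads and the pilot. The algorithm is deterministic and runs in time polynomial in $q$.
\end{theorem}

\begin{proof}
If $\pi>\ell$, Lemma~\ref{lem:local} suffices. Otherwise, fix a pilot for which $|I|\ge k+\epsilon n/3$. The set $I$ and the sets $T_i^0+c_i$ are then fixed, and $\bfz$ keeps its original law. By Lemma~\ref{lem:local}, it is enough to analyze lines 4--6 when they are run on these fixed sets.

Lemma~\ref{lem:frob} yields fixed data for which $\bfc$ has the form~\eqref{eq:form}. Since $\epsilon n/6\le(|I|-k)/2$, Lemma~\ref{lem:low} shows that w.h.p.\ the codewords found in line~5 include $\bfc$ and lie in a fixed set of size $O(1)$. By~\eqref{eq:rate}, any other codeword differs from $\bfc$ in more than $n-k\ge\epsilon n$ positions. By~\eqref{eq:margin}, its expected agreement with the first read is smaller than that of $\bfc$ by at least $\epsilon^2n$. Hoeffding's inequality and a union bound over the fixed set show that w.h.p.\ line~6 returns $\bfc$.

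All modules involved have bounded rank and reduced bases of degree $O(n)$. Each step is therefore linear algebra in dimension $O(n)$, a scan over $\F$, or unique decoding of an RS code.
\end{proof}

For independent reads, Theorem~\ref{thm:add} gives the threshold $1-p^K$ for any substitution law that is far from periodic. It even allows the reads to be correct only up to a bounded ambiguity.

\begin{corollary}\label{cor:iid}
Fix $K$, $b$ and $\epsilon$. Let every symbol of every read be corrupted by an independent additive error with law $\nu$. Suppose that $\nu(B)\ge1-p$ for a set $B\subseteq\F$ of size at most $b$, and that
\[
\sum_{x\in\F}\bigl(\nu(x)-\nu(x+s)\bigr)^2\ge2\epsilon\qquad\text{for all }s\ne0 .
\]
A decoder that knows $B$ and can sample $\nu$ reconstructs every sufficiently long RS code of rate $R\le1-p^K-\epsilon$, in time polynomial in $q$ and with error probability $e^{-\Omega(n)}$.
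\end{corollary}

\begin{proof}
The decoder forms $K|B|+1$ new reads. The first is $y_{i,1}-z_i^*$, where $z^*_i$ is drawn from $\nu$. The others are $y_{i,j}-x$, for $j\le K$ and $x\in B$. Some new read is correct with probability at least $1-p^K$, which gives~\eqref{eq:rate}. The error in the first one equals $s$ with probability $\sum_x\nu(x)\nu(x+s)$. This is less than its value at $s=0$ by half the sum in the statement, which gives~\eqref{eq:margin}.
\end{proof}

The threshold is optimal for every law $\nu=(1-p)\nu_0+p\cdot\mathrm{Unif}(\F)$ with $\nu_0$ supported on $B$, because the proof of Theorem~\ref{thm:conv} applies to it with $p'=p$. Some condition on the shifts of $\nu$ is also necessary. If $\nu$ is invariant under a shift $s\neq0$, the messages $f$ and $f+s$ cannot be distinguished.

\section{Conclusion}
For fixed $K$, every RS code attains the large-alphabet capacity and the optimal error exponent of the $K$-draw symmetric channel with quasi-linear decoding, also against an adversary who rewrites whole positions. With polynomial-time decoding, the same threshold holds for additive noise of any shape that satisfies a margin condition. Three questions remain open here: whether the dependence on $K$ and $1/\epsilon$ can be made polynomial, whether the pilot can be dispensed with, and whether Theorem~\ref{thm:add} extends to noise whose law depends on the transmitted symbol.

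\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:lat}]
For large $D$, a reduced basis shows that the $\F$-space $H(U)=\{Q\in\cL\cap U:\|Q\|<D\}$ has dimension $D\dim U-\Delta(U)$.

(a) Comparing with the same count for $V^\circ$ gives $\Delta(U)-\Delta^\circ(U)=\dim_\F(U\cap V^\circ)/(U\cap\cL)$. By the Chinese remainder theorem, this quotient is the direct sum of the quotients $(U\cap V^\circ)/(U\cap\cL_i)$.

(b) This follows from $H(U)+H(U')\subseteq H(U+U')$ and $H(U)\cap H(U')=H(U\cap U')$.

(c) The elements of $\cL$ of size below $\mu_{r+1}$ are combinations of the first $r$ basis elements. So $\dim U_r=r$ and $\Delta(U_r)=\mu_1+\dots+\mu_r$. For any $U$, the $j$th smallest size in a reduced basis of $\cL\cap U$ is at least $\mu_j$. If $U\not\subseteq U_r$, the largest is at least $\mu_{r+1}$. Both bounds follow.

(d) Let the modules indexed by $J$ be changed, and mark the new system with primes. Then $G_J^m\cL\subseteq\cL'$ and $G_J^m\cL'\subseteq\cL$. The first inclusion gives $\mu'_r\le\mu_r+mb$. If $Q\in\cL'$ and $\|Q\|\le\mu'_r$, then $G_J^mQ\in\cL$ has size at most $\mu_r+2mb<\mu_{r+1}$. Thus $U'_r\subseteq U_r$, and equality holds because $\dim U'_r\ge r$.
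\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hd}]
Write $\xi=X-\alpha$.

(a) Put $y'=b(\alpha)+a(\alpha)y$ and $b'=(b+ay-y')/\xi\in\F[X]$. Then $b+a(y+\xi Y)=y'+\xi(b'+aY)$. So $Q(b+a(y+\xi Y))$ is obtained from $Q(y'+\xi Y)$ by a substitution with polynomial coefficients, and it is divisible by $\xi^m$.

(b) If $Q$ passes through $(\alpha,y)$ and $f=y+\xi g$, then $Q[f]=Q(y+\xi Y)[g]$ is divisible by $\xi^m$. So $Q[f]$ has at least $m\cdot\agr(f,S)$ roots, counted with multiplicity, and its degree is at most $\|Q\|$.

(c) As in~\cite{BCPZZ26,HKS26}, we compare the set of monomials with a simplex. Let $H_d=\sum_{j\le d}1/j$, and put
\[
s=\lceil1+2\ln(6K+6)\rceil,\qquad h=\lceil(s+4)/\epsilon\rceil .
\]
Let $d$ be least with $H_d\ge h+s$, and set
\[
\tau=d^3,\qquad m=h\tau,\qquad W'=(d+1)\tau,\qquad W=W'-\tbinom{d+1}2 .
\]
Then $K\le d\le(2K)^{O(1/\epsilon)}$ and $m\le d\tau\le W<N\le(W+1)^d$, as claimed.

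We first count the conditions imposed by one point. The polynomial $Q(y+\xi Y)$ is obtained from $Q(y+Y)\in V^\circ$ by substituting $Y_0\mapsto\xi Y_0$ and $Y_j\mapsto\xi Y_j+Y_{j-1}$. Each factor of a monomial either contributes $\xi$ or loses one unit of weight. So the coefficient of $Y^{\bfe}$ in the result vanishes at $\alpha$ to order at least $|\bfe|-(W-\wt(\bfe))$. Passing through a point thus imposes at most $\sum_{\bfe}\chi(\bfe)$ linear conditions, where
\[
\chi(\bfe)=\max\{0,\ m-|\bfe|+W-\wt(\bfe)\}.
\]
By Lemma~\ref{lem:lat}(a), with $\bfe$ uniform among the $N$ exponents,
\begin{equation}\label{eq:avg}
\mu_1\le\Delta(V)/N\le k\,\E|\bfe|+(K+1)n\,\E\chi(\bfe).
\end{equation}

Let $\Sigma(w)=\{x\in\mathbb R_{\ge0}^d:\wt(x)\le w\}$. The cubes $\bfe+[0,1)^d$ cover $\Sigma(W)$ and lie in $\Sigma(W')$. Hence $\operatorname{vol}\Sigma(W')/N\le(W'/W)^d\le1+1/d$. Let $E_0,\dots,E_d$ be independent exponential variables of mean one, and put $\zeta_j=(d+1)E_j/\sum_iE_i$. A uniform point $x$ of $\Sigma(W')$ is given by $x_{j-1}=\tau\zeta_j/j$ for $1\le j\le d$, and then $W'-\wt(x)=\tau\zeta_0$. It follows that
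\[
\E|\bfe|\le(1+1/d)\,\tau H_d\le\tau(h+s+2).
\]
If $x\in\bfe+[0,1)^d$, then $|\bfe|\ge|x|-\tau$ and $W-\wt(\bfe)\le W'-\wt(x)$. Since $\max\{0,v\}\le e^{v/2}$,
\[
\chi(\bfe)\le\tau\exp\Bigl(\tfrac12\Bigl(h+1+\zeta_0-\sum_{j=1}^d\zeta_j/j\Bigr)\Bigr).
\]
The sum $\sum_iE_i$ is independent of $\zeta$, so $\E[E_j\mid\zeta]=\zeta_j$. By Jensen's inequality, replacing $\zeta$ by $E$ can only increase the mean of the right side. Therefore
\[
\E\chi(\bfe)\le2\tau e^{(h+1)/2}\cdot2\prod_{j=1}^d\Bigl(1+\frac1{2j}\Bigr)^{-1}\le4\tau e^{(h+1-H_d)/2+1/4}\le6\tau e^{(1-s)/2}\le\frac\tau{K+1}.
\]
Now~\eqref{eq:avg} gives $\mu_1\le mk+\tau(s+3)n\le m(k+\epsilon n)-n$.

By part (b), the elements of $\cL$ of size below $m(k+\epsilon n)$ vanish at $f=0$, so they do not span $V$. Hence $\mu_N\ge m(k+\epsilon n)$. The gaps $\gamma_r$ with $r\ge1$ and $\mu_r<m(k+\epsilon n)$ thus add up to at least $n$, and one of them is at least $n/N$.
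\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Realize the channel by replacing each symbol, with probability $p'=pq/(q-1)\ge p$, by a uniform element of $\F$. Let $J$ be the set of columns in which not all $K$ symbols are replaced. Then $P(|J|<k+2t)\ge\mathsf B(k+2t)$. Given $J$ and the codeword, the columns are independent, and those outside $J$ are uniform. The adversary can sample $J$ from its conditional law given the codeword and the reads, so we may assume that it knows $J$.

If $|J|<k+2t$, partition $J$ into $J_0,J_1,J_2$ with $|J_0|\le k-1$ and $|J_1|,|J_2|\le t$. All but at most $q^{k-1}$ codewords can be grouped into pairs $(\bfc,\bfc')$ that agree on $J_0$. If $\bfc$ was sent, the adversary redraws the columns in $J_1$ from their law given $J$ and $\bfc'$. If $\bfc'$ was sent, it redraws those in $J_2$ from their law given $J$ and $\bfc$. The two outputs have the same law. Given such a $J$, any decoder therefore errs with probability at least $\frac12(1-1/q)\ge\frac14$.
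\end{proof}

\end{document}
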